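# Vector Variational Inequalities, the $(S)_+$ Condition, and the Critical Hölder Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how rough a nonmonotone, noncompact perturbation of a monotone variational inequality may be before solutions cease to exist. The unperturbed operators are bounded, demicontinuous, and monotone, with finitely many criteria. In every Banach space, the infimum of the $\alpha$-Hölder constants of the perturbations that destroy solvability on some weakly compact convex set is comparable to a constant measuring the $(S)_+$ condition. On an infinite-dimensional separable reflexive space $X$, operators that withstand all sufficiently small $\alpha$-Hölder perturbations exist for $(q-1)/(q+1)<\alpha\le1$ and do not exist for $0<\alpha<(q-1)/(q+1)$, where $q$ is the Szlenk power type of $X^*$. In the Hilbert space $\ell_2$, they exist if and only if $\alpha\ge1/3$, although gradients of convex functions require $\alpha=1$.

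**Key Words.** Vector variational inequalities, $(S)_+$ condition, Hölder perturbations, monotone operators, Szlenk index, vector complementarity problems.

## 1. Introduction

Let $X$ be a real Banach space and $\mathcal Z$ a finite-dimensional real vector space. Fix a closed convex cone $C\subsetneq\mathcal Z$ and a point $z_0\in\operatorname{Int}C$. Given a nonempty set $K\subset X$ and an operator $T$ with values in $\mathcal L(X,\mathcal Z)$, the vector variational inequality $\mathrm{VVI}(T,K,C)$ of Giannessi (Ref. 1) asks for $\hat x\in K$ with
$$\langle T\hat x,x-\hat x\rangle\notin-\operatorname{Int}C,\quad\text{for all }x\in K.$$
For $\mathcal Z=\mathbb R$, $C=[0,\infty)$, $z_0=1$, this is the ordinary variational inequality $\mathrm{VI}(T,K)$.

The set
$$\Lambda=\{\lambda\in\mathcal Z^*:\lambda\ge0\text{ on }C,\ \lambda(z_0)=1\}$$
is nonempty, compact, and convex. A vector $z$ lies in $-\operatorname{Int}C$ exactly when $\lambda(z)<0$ for all $\lambda\in\Lambda$. Write $T_\lambda x=\lambda\circ Tx\in X^*$. We call $T$ bounded if it is bounded on bounded sets, demicontinuous if each $T_\lambda$ is norm-to-weak* continuous, and monotone if $\langle Tx-Ty,x-y\rangle\in C$ for all $x,y$.

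Following Browder (Ref. 2), a scalar operator $A$ is of class $(S)_+$ if
$$x_n\rightharpoonup x\ \text{ and }\ \limsup\,\langle Ax_n,x_n-x\rangle\le0\quad\Longrightarrow\quad x_n\to x.$$

**Theorem 1.1.** Let $K\subset X$ be nonempty, weakly compact, and convex. If $A:K\to X^*$ is bounded, demicontinuous, and of class $(S)_+$, then $\mathrm{VI}(A,K)$ has a solution.

For reflexive spaces, this is due to Guo and Yao (Ref. 3). Chiang and Yao (Ref. 4) proved a version for continuous operators and vector problems in locally convex spaces. Their aim was existence without monotonicity, and they pointed to an example of Frasca and Villani (Ref. 5) showing that continuity alone is insufficient.

We study how far from monotonicity existence can persist. The identity of a Hilbert space remains strongly monotone after the addition of any map with Lipschitz constant less than one. A Hölder perturbation, however small, can dominate the identity at small scales. Can any monotone operator withstand all such perturbations?

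A modulus is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. For $G:X\to\mathcal L(X,\mathcal Z)$, put
$$[G]_\omega=\sup_{\lambda\in\Lambda}\ \sup_{x\ne y}\frac{\|G_\lambda x-G_\lambda y\|}{\omega(\|x-y\|)}.$$
The radius of solvability $\operatorname{rad}_\omega(T)$ is the infimum of $[G]_\omega$ over all $G$ such that $\mathrm{VVI}(T+G,K,C)$ has no solution for some nonempty weakly compact convex $K$. We call $T$ **$\omega$-stable** if this radius is positive. When $\omega(r)=r^\alpha$, $0<\alpha\le1$, we write $\alpha$ in place of $\omega$.

The answer depends on the Szlenk power type of $X^*$, denoted by $q(X)\in[1,\infty]$ and recalled in Section 3. Put
$$\alpha(X)=\frac{q(X)-1}{q(X)+1},\qquad\text{with }\alpha(X)=1\text{ if }q(X)=\infty.$$

**Theorem 1.2.** Let $X$ be infinite-dimensional, separable, and reflexive, and let $0<\alpha\le1$.

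(i) If $\alpha<\alpha(X)$, no bounded demicontinuous monotone operator $T:X\to\mathcal L(X,\mathcal Z)$ is $\alpha$-stable.

(ii) If $\alpha>\alpha(X)$ or $\alpha=1$, some bounded continuous monotone operator $T:X\to\mathcal L(X,\mathcal Z)$ is $\alpha$-stable.

For Lebesgue and Sobolev spaces on nonempty open subsets of $\mathbb R^d$, the critical exponent is $1/3$ when $1<p\le2$ and $(p-1)/(p+1)$ when $2\le p<\infty$. For sequence spaces, we also settle the endpoint and treat every modulus.

**Theorem 1.3.** Let $1<p<\infty$. There is a bounded continuous monotone $\omega$-stable operator on $\ell_p$ if and only if
$$\omega(r)=O\big(r^{(p-1)/(p+1)}\big)\quad\text{as }r\to0.$$

On $\ell_2$, an extremal operator is
$$(Jx)_n=\frac1{x_n}\Big[\Big(\sum_{k\ge n}x_k^2\Big)^{2/3}-\Big(\sum_{k>n}x_k^2\Big)^{2/3}\Big],$$
with the value $0$ when $x_n=0$. It is monotone, and $\mathrm{VI}(J+G,K)$ has a solution for every nonempty closed convex $K$ and every $G$ with $[G]_{1/3}<1$.

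We do not decide the endpoint $\alpha=\alpha(X)<1$ for general spaces. Also, our stable operators are specially constructed, whereas the negative results apply to all bounded demicontinuous monotone operators, including differential ones.

The closest converse result known to us is that of Ernst and Théra (Ref. 6). They proved that a bounded linear operator on a Hilbert space has solvable variational inequalities on all nonempty bounded closed convex sets exactly when it is pseudomonotone in the sense of Brezis. Measuring a property by the smallest perturbation that destroys it follows Dontchev, Lewis, and Rockafellar (Ref. 7). The Szlenk power type is known to govern asymptotically uniformly convex renormings (Ref. 8), which correspond here to gradient operators. Gradients require $\alpha\ge q(X)-1$, by Theorem 3.1, so Theorem 1.2(ii) cannot be obtained from duality mappings.

Section 2 compares the radius of solvability with a quantitative $(S)_+$ constant. Section 3 proves the obstruction. Sections 4 and 5 construct stable operators on $\ell_p$ and on general spaces. Section 6 treats unbounded sets and complementarity problems.

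Throughout, $B_X$ is the closed unit ball, $p'$ is the exponent conjugate to $p$, and $\inf\emptyset=\infty$. Standard facts about Banach spaces can be found in Ref. 9.

## 2. Quantitative $(S)_+$ Condition

For a bounded operator $A:X\to X^*$, define
$$s_\omega(A)=\inf\Big\{\liminf_n\frac{\langle Ax_n,x_n-x\rangle}{r\,\omega(r)}:\ x_n\rightharpoonup x,\ \|x_n-x\|\to r>0\Big\}.$$
For a vector operator, let $s_\omega(T)=\sup_{\lambda\in\Lambda}s_\omega(T_\lambda)$. Monotone operators have $s_\omega\ge0$.

**Theorem 2.1.** Let $X$ be any Banach space, and let $T:X\to\mathcal L(X,\mathcal Z)$ be bounded and demicontinuous.

(i) We have $\operatorname{rad}_\omega(T)\ge s_\omega(T)$.

(ii) If $T$ is monotone, then $\operatorname{rad}_\omega(T)\le c\,s_\omega(T)$, where $c$ depends only on $C$ and $z_0$.

For (i), we recall the Galerkin argument of Refs. 3–4.

**Proof of Theorem 1.1.** For each nonempty finite $F\subset K$, the Hartman–Stampacchia theorem gives a solution $x_F$ of $\mathrm{VI}(A,\operatorname{co}F)$. The weak closures of the sets $\{x_{F'}:F'\supset F\}$ have a common point $\hat x$.

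Fix $y\in K$. Closures in a weakly compact subset of a Banach space are given by limits of sequences. Hence, some sequence $x_n=x_{F_n}$, with $\hat x,y\in F_n$, converges weakly to $\hat x$. Since $\langle Ax_n,x_n-\hat x\rangle\le0$, it converges in norm. Passing to the limit in $\langle Ax_n,y-x_n\rangle\ge0$ completes the proof. □

For (ii), we need the following result.

**Theorem 2.2.** See Lin and Sternfeld, Ref. 10. If a convex subset $D$ of a normed space is not totally bounded, there is a Lipschitz map $\phi:D\to D$ with $\inf_{a\in D}\|\phi(a)-a\|>0$.

Let $\Delta=\{a\in\ell_1:a_n\ge0,\ \sum a_n\le1\}$.

**Lemma 2.1.** There are a constant $L$ and a map $g:\ell_\infty\to\ell_1$ such that
$$\|g(a)-g(a')\|_1\le L\min\{1,\|a-a'\|_\infty\}$$
and, for every $a\in\Delta$, some $b\in\Delta$ satisfies $\langle g(a),b-a\rangle\ge1$.

**Proof.** Apply Theorem 2.2 to $\Delta$ with the supremum norm. Write $v(a)=\phi(a)-a$, so that $\|v(a)\|_\infty\ge\varepsilon>0$ and $\|v(a)\|_1\le2$. On $\Delta$, put
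$$g_n(a)=\varepsilon^{-3}v_n(a)|v_n(a)|.$$
Then $g$ is bounded, $\langle g(a),v(a)\rangle\ge1$, and
$$\|g(a)-g(a')\|_1\le4\varepsilon^{-3}\|v(a)-v(a')\|_\infty.$$

For $a\in\ell_\infty$, let $\tau(a)$ be the least $\tau\ge0$ with $\sum(a_n-\tau)_+\le1$. This function is $1$-Lipschitz. Extend $g$ by composing with the $2$-Lipschitz retraction $a\mapsto((a_n-\tau(a))_+)_n$ of $\ell_\infty$ onto $\Delta$. □

**Proof of Theorem 2.1.** (i) Suppose that $[G]_\omega<s_\omega(T_\lambda)$. If $x_n\rightharpoonup x$ and $\|x_n-x\|\to r>0$, then $\langle G_\lambda x,x_n-x\rangle\to0$, and so
$$\liminf\,\langle(T_\lambda+G_\lambda)x_n,x_n-x\rangle\ge\big(s_\omega(T_\lambda)-[G]_\omega\big)r\omega(r)>0.$$
Thus, $T_\lambda+G_\lambda$ is of class $(S)_+$. The solution supplied by Theorem 1.1 also solves the vector problem.

(ii) Fix $\lambda_0$ in the relative interior of $\Lambda$. For some $t>0$, we have $\lambda_0+t(\lambda_0-\lambda)\in\Lambda$ for all $\lambda\in\Lambda$. Hence, $\lambda\le\kappa\lambda_0$ on $C$, where $\kappa=1+1/t$.

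Let $s_\omega(T)<\sigma<\infty$. There are $x\in X$ and a weakly null sequence $(u_n)$, with $\|u_n\|\to r>0$, such that the operator $Ay=T(x+y)-Tx$ satisfies
$$\langle A_{\lambda_0}u_n,u_n\rangle\le\eta:=\sigma r\omega(r).$$
Monotonicity gives $0\le\langle A_\lambda u_n,u_n\rangle\le\kappa\eta$ for all $\lambda\in\Lambda$.

Pass to a basic subsequence with basis constant at most $2$ and $\|u_n\|\ge4r/5$. Its coefficient functionals extend to $u_n^*\in X^*$ with $\|u_n^*\|\le5/r$. We may also arrange that
$$|\langle A_\lambda u_n,u_m\rangle|\le\eta,\quad\text{for }n\ne m\text{ and }\lambda\in\Lambda.$$
Indeed, a subsequence of $(Au_n)$ converges pointwise on the closed span of the $u_m$ to a bounded linear map $\xi$. Discard finitely many terms so that all $\xi(u_m)$ are small. Then select indices successively, using $\langle Au_n,u_m\rangle\to\xi(u_m)$ and $\langle Au_m,u_n\rangle\to0$ for fixed $m$.

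The set $D=\{\sum a_nu_n:a\in\Delta\}$ is convex and weakly compact, being the image of $\Delta$ under a weak*-to-weak continuous map. For $y\in D$, monotonicity yields
$$\langle A_\lambda y,u_n-y\rangle\le\langle A_\lambda u_n,u_n-y\rangle\le(\kappa+1)\eta,\qquad\langle A_\lambda y,-y\rangle\le0.$$
Consequently,
$$\langle A_\lambda y,z-y\rangle\le(\kappa+1)\eta,\quad\text{for all }y,z\in D.\tag{1}$$

Put $Uy=(u_n^*(y))_n\in\ell_\infty$, and define $G$ on $X$ by
$$\langle G(x+y),h\rangle=-\langle Tx,h\rangle-(\kappa+2)\eta\,\langle g(Uy),Uh\rangle\,z_0.$$
By (1) and Lemma 2.1, for each $y\in D$ there is $z\in D$ with
$$\lambda\big(\langle(T+G)(x+y),z-y\rangle\big)\le-\eta,\quad\text{for all }\lambda\in\Lambda.$$
Therefore, $\mathrm{VVI}(T+G,x+D,C)$ has no solution. Finally,
$$\|G_\lambda y-G_\lambda y'\|\le25(\kappa+2)L\sigma\,\omega(r)\min\{1,\|y-y'\|/r\}.$$
Since $\omega(r)\min\{1,t/r\}\le\omega(t)$, we obtain $[G]_\omega\le25(\kappa+2)L\sigma$. □

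**Remark 2.1.** A scalar operator $A$ defines a vector operator $A\otimes z_0$ by $\langle(A\otimes z_0)x,h\rangle=\langle Ax,h\rangle z_0$. All its scalarizations equal $A$. Hence, Theorem 2.1 reduces Theorems 1.2 and 1.3 to deciding whether a scalar monotone operator can have $s_\omega(A)>0$.

If $L:X\to Y$ is an isomorphic embedding, replacing an operator $A$ on $Y$ by $L^*AL$ preserves boundedness, continuity, monotonicity, and positivity of $s_\alpha$.

## 3. Nonexistence Below the Critical Exponent

Let $X$ be separable and reflexive. Put $B_\varepsilon^0=B_X$. Obtain $B_\varepsilon^{n+1}$ from $B_\varepsilon^n$ by removing all relatively weakly open subsets of diameter at most $\varepsilon$. Define
$$N(\varepsilon)=\sup\{n:B_\varepsilon^n\ne\emptyset\},\qquad q(X)=\inf\Big\{q\ge1:\sup_{0<\varepsilon<1}\varepsilon^qN(\varepsilon)<\infty\Big\}.$$
Each $w\in B_\varepsilon^{n+1}$ is the weak limit of a sequence in $B_\varepsilon^n$ whose distances from $w$ converge to some $\rho\ge\varepsilon/2$.

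**Remark 3.1.** A modulus of convexity of power type $q$ gives $N(\varepsilon)=O(\varepsilon^{-q})$. A normalized sequence with $\|\sum a_ke_k\|\le c\|a\|_q$, $q>1$, gives the reverse estimate. These standard facts yield $q(X)=\max\{2,p\}$ for $L^p(\Omega)$, $W^{m,p}(\Omega)$, and $W_0^{m,p}(\Omega)$. The required sequences are disjointly supported functions when $p\ge2$, and normalizations of $\varphi(x)\sin(kx_1)$, with $0\ne\varphi\in C_c^\infty(\Omega)$, when $p\le2$.

In $\ell_p$, induction gives
$$\{x:\|x\|^p<1-n\varepsilon^p\}\subset B_\varepsilon^n\subset\{x:\|x\|^p\le1-n(\varepsilon/2)^p\}.\tag{2}$$
Thus, $q(\ell_p)=p$.

**Theorem 3.1.** Let $X$ be separable and reflexive, and let $A:X\to X^*$ be bounded and monotone. Suppose that $0<s<s_\omega(A)$, and put $M=\sup_{x\in B_X}\|Ax\|$. If $n\ge1$ and $B_\varepsilon^n\ne\emptyset$, then
$$s\,n\varepsilon\,\omega\Big(\frac{\varepsilon}{4n}\Big)\le8M.\tag{3}$$
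If $A$ is the gradient of a convex function, then also
$$s\,n\varepsilon\,\omega(\varepsilon/4)\le8M.\tag{4}$$

**Proof.** Start with $w_0\in B_\varepsilon^n$ and $x_0=0$. For $1\le l\le n$, we choose $w_l\in B_\varepsilon^{n-l}$ and set
$$x_l=x_{l-1}+\frac{w_{l-1}+w_l}{2n}.$$
All these points lie in $B_X$.

Let $w_l$ run through a sequence converging weakly to $w_{l-1}$ at limiting distance $\rho\ge\varepsilon/2$. Then $x_l$ converges weakly and differs from its weak limit by $(w_l-w_{l-1})/(2n)$. Moreover, $\langle Ax_{l-1},w_l-w_{l-1}\rangle\to0$. By the definition of $s_\omega(A)$, we can therefore choose $w_l$ so that
$$\langle Ax_l+Ax_{l-1},w_l-w_{l-1}\rangle\ge\frac{s\varepsilon}{2}\,\omega\Big(\frac{\varepsilon}{4n}\Big).$$

Put $E_l=\langle Ax_l,w_l\rangle$. We have the identity
$$2(E_l-E_{l-1})=2n\langle Ax_l-Ax_{l-1},x_l-x_{l-1}\rangle+\langle Ax_l+Ax_{l-1},w_l-w_{l-1}\rangle.$$
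The first term on the right is nonnegative. Summing and using $|E_l|\le M$ proves (3).

If $A=f'$, put $m_l=(w_{l-1}+w_l)/2$, and choose $w_l$ instead so that
$$\tfrac12\langle Am_l+Aw_{l-1},w_l-w_{l-1}\rangle\ge\frac{s\varepsilon}{4}\,\omega(\varepsilon/4).$$
By convexity, the left side is at most $f(w_l)-f(w_{l-1})$. Since $f(w_n)-f(w_0)\le2M$, we obtain (4). □

**Proof of Theorem 1.2(i).** If $s_\alpha(A)>0$ and $\alpha<1$, then (3) gives
$$N(\varepsilon)\le c\,\varepsilon^{-(1+\alpha)/(1-\alpha)}.$$
Thus, $q(X)\le(1+\alpha)/(1-\alpha)$, which means that $\alpha\ge\alpha(X)$. Apply Remark 2.1. □

In the same way, (4) gives $q(X)\le1+\alpha$ for an $\alpha$-stable gradient. This has the following consequence.

**Corollary 3.1.** On $\ell_2$, no bounded demicontinuous gradient of a convex function is $\alpha$-stable with $\alpha<1$. For $2<p<\infty$, the operator $-\Delta_p$ on $W_0^{1,p}(\Omega)$ is not $\alpha$-stable for any $\alpha\in(0,1]$.

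Separability cannot be omitted from the existence results.

**Proposition 3.1.** Suppose that $|\Gamma|\ge\aleph_n$ for every integer $n\ge0$. If $A$ is a bounded operator on $\ell_2(\Gamma)$, not necessarily linear, and $s_\alpha(A)>0$, then $\alpha=1$.

**Proof.** Fix $0<s<s_\alpha(A)$ and $n\ge2$, and let $r=n^{-1/2}$. For each $F\subset\Gamma$ of size $n-1$, the set
$$\Phi(F)=\{\gamma\notin F:\langle A(r1_F+re_\gamma),re_\gamma\rangle<sr^{1+\alpha}\}$$
is finite. Kuratowski's free set theorem (Ref. 11) states that, for a finite-valued set mapping of this kind on a set of size at least $\aleph_{n-1}$, there is an $n$-element set $F$ with $\gamma\notin\Phi(F\setminus\{\gamma\})$ for every $\gamma\in F$. At the unit vector $x=r1_F$, we get $\langle Ax,x\rangle\ge sn^{(1-\alpha)/2}$. Let $n\to\infty$. □

## 4. Sequence Spaces

Let $X=\ell_p$, $1<p<\infty$, and let $Q_n$ be the projection onto the coordinates $k\ge n$. With $\Phi(r)=r\omega(r)$, define
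$$(J_\omega x)_n=\frac{\Phi(\|Q_nx\|)-\Phi(\|Q_{n+1}x\|)}{x_n},$$
with the value $0$ when $x_n=0$.

**Theorem 4.1.** The following assertions hold on $\ell_p$.

(i) If $\int_0^1\omega(r)^{p'}\,dr/r<\infty$, then $J_\omega:\ell_p\to\ell_{p'}$ is bounded and continuous, and $s_\omega(J_\omega)=1$.

(ii) If this integral diverges, no bounded operator $A$ has $s_\omega(A)>0$.

(iii) If $(p-1)/(p+1)\le\alpha\le1$, then $J_\alpha$ is monotone.

In particular, every Hölder exponent can be withstood on $\ell_p$ if the unperturbed operator is allowed to be nonmonotone.

**Proof.** (i) Put $\sigma_n=\|Q_nx\|^p$ and $\gamma(\sigma)=\Phi(\sigma^{1/p})$. Since $\sigma_n-\sigma_{n+1}=|x_n|^p$, Hölder's inequality gives
$$|(J_\omega x)_n|^{p'}\le\int_{\sigma_{n+1}}^{\sigma_n}\gamma'(\sigma)^{p'}\,d\sigma.\tag{5}$$
Concavity of $\omega$ gives $0\le\Phi'\le2\omega$ almost everywhere. Hence,
$$\|Q_nJ_\omega x\|_{p'}^{p'}\le c_p\int_0^{\|Q_nx\|}\omega(r)^{p'}\,\frac{dr}{r}.\tag{6}$$
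Each coordinate of $J_\omega$ is continuous; at $x_n=0$, this follows from (5). Estimate (6) now gives boundedness and norm continuity.

Suppose that $x^m\rightharpoonup x$ and $\|x^m-x\|\to r$. By telescoping,
$$\langle J_\omega x^m,x^m-x\rangle=\langle J_\omega x^m,(I-Q_n)(x^m-x)\rangle+\Phi(\|Q_nx^m\|)-\langle J_\omega x^m,Q_nx\rangle.$$
Letting first $m$ and then $n$ tend to infinity shows that the left side converges to $\Phi(r)$.

(ii) Suppose that $0<s<s_\omega(A)$. For any $y$ and $\rho>0$, there is $k$ such that
$$\langle A(y+u),u\rangle\ge s\rho\omega(\rho),\quad\text{whenever }u=Q_ku\text{ and }\|u\|=\rho.$$
Fix $n$. Choosing $k_1<\dots<k_n$ successively, we can make this inequality apply to every tail of $x=\sum_{j\le n}2^{-j}e_{k_j}$. With $\tau_j=\langle Ax,e_{k_j}\rangle$, it gives
$$s\,\omega(2^{-i})\le\sum_{j=i}^n2^{i-j}|\tau_j|.$$
By Young's convolution inequality,
$$s\Big(\sum_{i\le n}\omega(2^{-i})^{p'}\Big)^{1/p'}\le2\sup_{x\in B_X}\|Ax\|.$$
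As $n$ is arbitrary, the integral converges.

(iii) Write $J=J_\alpha$ and $\beta=(1+\alpha)/p$, so that $2/(p+1)\le\beta<2$. Let $x,v\in\mathbb R^N\subset\ell_p$, with $x_1,\dots,x_N$ nonzero. Regard them as step functions on $[1,N+1)$, and put $\sigma(t)=\int_t^{N+1}|x|^p$. Then
$$\langle Jx,v\rangle=\beta\int_1^{N+1}\sigma^{\beta-1}|x|^{p-2}xv\,dt.$$
Near $t=N+1$, the only singular factor is the integrable function $(N+1-t)^{\beta-1}$. We may therefore differentiate under the integral.

Use $\sigma\in(0,\sigma_1)$ as the new variable, where $\sigma_1=\|x\|^p$, and put
$$h=v/x,\qquad\bar h(\sigma)=\frac1\sigma\int_0^\sigma h,\qquad(a,b)=\int_0^{\sigma_1}ab\,\sigma^{\beta-1}\,d\sigma.$$
The derivative is
$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\langle J(x+\varepsilon v),v\rangle=\beta\big[(p-1)(h,h)-p(1-\beta)(h,\bar h)\big].\tag{7}$$

Since $h=\bar h+\sigma\bar h'$ and $\bar h$ is bounded, integration by parts gives
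$$(h,\bar h)=\Big(1-\frac\beta2\Big)(\bar h,\bar h)+\frac12\sigma_1^\beta\,\bar h(\sigma_1)^2.$$
The Cauchy–Schwarz inequality then yields the following form of Hardy's inequality:
$$0\le(h,\bar h)\le\frac{2}{2-\beta}(h,h).$$
Thus, (7) is nonnegative when $\beta\ge1$. When $\beta<1$, it is nonnegative provided that $2p(1-\beta)\le(p-1)(2-\beta)$. This is exactly the assumption $\beta\ge2/(p+1)$.

A segment in $\mathbb R^N$ starting from $x$ meets the coordinate hyperplanes at only finitely many points. By continuity, $J$ is monotone along it. Density and continuity extend monotonicity to $\ell_p$. □

**Proof of Theorem 1.3.** Put $\theta=(p-1)/(p+1)$. If $\omega(r)=O(r^\theta)$ at zero, concavity gives $\omega(r)\le c(r^\theta+r)$ for all $r$. The operator $J_\theta+J_1$ is then monotone and has $s_\omega\ge1/c$.

Conversely, by (2), we can apply (3) with $\varepsilon=(2n)^{-1/p}$. For $r_n=\varepsilon/(4n)$, this gives
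$$\omega(r_n)\le cn^{-1+1/p}=c'r_n^\theta.$$
Since $r_{n+1}/r_n\to1$ and $\omega$ is nondecreasing, $\omega(r)=O(r^\theta)$. Remark 2.1 completes both directions. □

## 5. Existence Above the Critical Exponent

We begin with the Lipschitz case.

**Proposition 5.1.** Every separable reflexive space carries a bounded continuous monotone operator $A$ with $s_1(A)>0$.

**Proof.** Choose an equivalent norm whose dual is locally uniformly convex. Let $\{0\}=E_0\subset E_1\subset\cdots$ be finite-dimensional subspaces with dense union. The functions $d_n=\operatorname{dist}(\cdot,E_n)$ are continuously Fréchet differentiable where they are positive, since the quotient norms have locally uniformly convex duals. Put
$$c_n=\frac{d_n^2-d_{n+1}^2}{d_n},\qquad Ax=\sum_{n\ge0}c_n(x)d_n'(x),$$
where $c_n$ and the corresponding term are zero if $d_n(x)=0$. We have $0\le c_n\le2(d_n-d_{n+1})$. Each term is continuous, and the tail starting at $N$ has norm at most $2d_N(x)$. Hence, $A$ is bounded and continuous.

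Convexity gives
$$\langle Ax,x-y\rangle\ge\sum_nc_n(x)\big(d_n(x)-d_n(y)\big).\tag{8}$$
Write $a_n=d_n(x)$ and $b_n=d_n(y)$. The arithmetic-geometric mean inequality yields
$$(c_n(x)-c_n(y))(a_n-b_n)\ge(a_n-b_n)^2-(a_{n+1}-b_{n+1})^2.$$
Adding (8) to its counterpart with $x,y$ exchanged, and telescoping, proves monotonicity.

Let $x_m\rightharpoonup x$ and $\|x_m-x\|\to r$. In (8) for the pair $x_m,x$, each of the first $N$ terms has nonnegative lower limit. The remaining terms sum to at least
$$d_N(x_m)^2-2d_N(x_m)d_N(x).$$
Moreover, $\liminf_m d_N(x_m-x)\ge r/2$. Indeed, along a subsequence realizing this lower limit $\delta$, nearest points in $E_N$ converge to some $v$. Weak lower semicontinuity gives $\|v\|\le\delta$, and hence $r\le2\delta$. Letting $N\to\infty$, we obtain $s_1(A)\ge1/4$. □

For smaller exponents, we use a known structure theorem.

**Theorem 5.1.** See Godefroy, Kalton, and Lancien (Ref. 8) and Odell and Schlumprecht (Ref. 12). Let $X$ be separable and reflexive, and let $q(X)<q<\infty$. Then $X$ embeds isomorphically into a reflexive space $Y$ with a finite-dimensional decomposition such that, for some constant $D$,
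$$\sum_j\|P_{I_j}z\|^q\le D^q\|z\|^q\tag{9}$$
for all $z\in Y$ and all pairwise disjoint finite intervals $I_j\subset\mathbb N$. Here, $P_I$ is the coordinate projection associated with $I$.

More precisely, Ref. 8 supplies an equivalent norm and $c>0$ with
$$\liminf|x+u_n|^q\ge|x|^q+c\liminf|u_n|^q$$
for every $x$ and every weakly null sequence. By successive selection, each normalized weakly null tree has a branch dominating the unit vector basis of $\ell_q$, with a uniform constant. This is the hypothesis of the embedding theorem in Ref. 12. For subspaces of $L^p(0,1)$, the Haar basis gives (9) directly, with $q=\max\{2,p\}$.

We fix $Y$ as in Theorem 5.1 and put $\theta=(q-1)/(q+1)$. The next construction combines two familiar devices: optimization over disjoint intervals, as in the renormings of Ref. 13, and a triangular monotone matrix of the kind underlying Gossez's example (Ref. 14). The triangular term reduces the growth exponent from $q-1$ to $\theta$.

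**Lemma 5.1.** There is a monotone operator $F:Y\to Y^*$ such that:

(i) $\|Fx\|\le c\|x\|^\theta$, and $Fx=0$ for $\|x\|\le1/D$;

(ii) $\langle F(y+u),u\rangle\ge\|u\|-1$ whenever $y,u$ are finitely supported and the support of $y$ precedes that of $u$.

**Proof.** Fix $N$, and let $I$ range over the nonempty intervals of $\{1,\dots,N\}$. Consider the polytope
$$\mathcal M=\Big\{\mu=(\mu_I):\mu_I\ge0,\ \sum_{I\ni k}\mu_I\le1\text{ for every }k\Big\}.$$
Interval matrices are totally unimodular (Ref. 15). The vertices of $\mathcal M$ are therefore indicators of families of disjoint intervals. By (9), $\sum\mu_I\|P_Iz\|^q\le D^q\|z\|^q$ on $\mathcal M$. Writing $|\mu|=\sum\mu_I$, Hölder's inequality gives
$$\sum_I\mu_I\|P_Iz\|\le D|\mu|^{1/q'}\|z\|.\tag{10}$$

For any real family $\mu$, put
$$t_i(\mu)=\sum_{\min I\ge i}\mu_I,\qquad(V\mu)_I=t_{\min I}(\mu).$$
Then
$$\sum_I\mu_I(V\mu)_I=\tfrac12t_1(\mu)^2+\tfrac12\sum_i\big(t_i(\mu)-t_{i+1}(\mu)\big)^2.\tag{11}$$

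For each $x\in Y$, choose a solution $\mu=\mu(x)\in\mathcal M$ of the finite-dimensional variational inequality
$$\sum_I(\nu_I-\mu_I)\big[1+(V\mu)_I-\|P_Ix\|\big]\ge0,\quad\text{for all }\nu\in\mathcal M.\tag{12}$$
Choose a subgradient $f_I$ of $\|P_I\cdot\|$ at $x$, and set $F_Nx=\sum\mu_If_I$. Then
$$\langle F_Nx,x-y\rangle\ge\sum_I\mu_I(x)\big(\|P_Ix\|-\|P_Iy\|\big).\tag{13}$$

Test (12) for $x$ with $\mu(y)$, and for $y$ with $\mu(x)$. With $\delta=\mu(x)-\mu(y)$, inequalities (13) and identity (11) give
$$\langle F_Nx-F_Ny,x-y\rangle\ge\sum_I\delta_I(V\delta)_I\ge0.$$

Taking $\nu=0$ in (12), we get
$$|\mu|+\tfrac12|\mu|^2\le\sum_I\mu_I\|P_Ix\|\le D|\mu|^{1/q'}\|x\|.$$
If $\|x\|\le1/D$, every $\|P_Ix\|$ is at most $1$, so $\mu=0$. In general, $|\mu|^{1+1/q}\le2D\|x\|$. By (10),
$$\|F_Nx\|\le D|\mu|^{1/q'}\le D(2D\|x\|)^\theta.$$

Now let $x=y+u$, with $y$ supported in $[1,i-1]$ and $u$ in $[i,N]$. Form $\nu\in\mathcal M$ as follows. Move each weight $\mu_I$ with $\min I<i$ to $I\cap[1,i-1]$, discard the other weights, and give $[i,N]$ weight $1$. The moved weights keep their left endpoints. The term $t_i(\mu)$ arising from $[i,N]$ cancels the total discarded weight, so (12) becomes
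$$\sum_I\mu_I\big(\|P_Ix\|-\|P_Iy\|\big)\ge\|u\|-1+\sum_{\min I\ge i}\mu_I(V\mu)_I\ge\|u\|-1.$$
By (13), $\langle F_Nx,u\rangle\ge\|u\|-1$.

Finally, let $Fx$ be the weak* limit of $F_Nx$ along a fixed free ultrafilter on $\mathbb N$. All the required properties pass to this limit. □

We obtain continuity by a variant of the Yosida approximation of Brezis, Crandall, and Pazy (Ref. 16).

**Lemma 5.2.** There is a continuous monotone operator $H:Y\to Y^*$, vanishing near $0$, such that $\|Hx\|\le c\|x\|^\theta$ and
$$\liminf\,\langle Hx_m,x_m-x\rangle\ge r-4\tag{14}$$
whenever $x_m\rightharpoonup x$ and $\|x_m-x\|\to r$.

**Proof.** Let $\bar F$ be a maximal monotone extension of $F$. If $\xi\in\bar Fy$, then $\langle\xi,h\rangle\le\langle F(y+h),h\rangle$ for all $h$. Dividing by $\|h\|$ and letting $h\to0$ along rays gives $\|\xi\|\le c\|y\|^\theta$.

We first claim that
$$\liminf\,\langle\xi_m,y_m-y\rangle\ge\rho-2\tag{15}$$
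if $\xi_m\in\bar Fy_m$, $y_m\rightharpoonup y$, and $\|y_m-y\|\to\rho$.

Given $\varepsilon>0$, choose a finitely supported $y'$ within $\varepsilon$ of $y$. For large $m$, there is a finitely supported $u_m$, with support after that of $y'$, within $\varepsilon$ of $(y_m-y)/2$. Put $z_m=y'+u_m$. Then $y_m-z_m$ is within $3\varepsilon$ of both $u_m$ and $(y_m-y)/2$. Monotonicity and Lemma 5.1 give
$$\tfrac12\langle\xi_m,y_m-y\rangle\ge\langle Fz_m,u_m\rangle-O(\varepsilon)\ge\|u_m\|-1-O(\varepsilon),$$
with constants independent of $m$. This proves (15).

Choose on $Y^*$ an equivalent locally uniformly convex, Fréchet differentiable norm $|\cdot|\le\|\cdot\|$. Let $R:Y^*\to Y$ be the gradient of $\sqrt{1+|\xi|^2}$. It is continuous and strictly monotone, with $R0=0$ and $\|R\xi\|\le1$. It is also of class $(S)_+$: by convexity, the hypotheses of that condition force convergence of the norms, and local uniform convexity then gives norm convergence.

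We use two standard facts about reflexive spaces (Ref. 17, Chapter 32). Adding an everywhere defined continuous monotone operator preserves maximal monotonicity. A maximal monotone operator whose inverse is bounded on bounded sets is onto.

If $x=y+R\xi$ and $\xi\in\bar Fy$, then $\|\xi\|\le c(\|x\|+1)^\theta$. Consequently,
$$H=(\bar F^{-1}+R)^{-1}$$
is everywhere defined, bounded, and maximal monotone. It is single-valued because $R$ is strictly monotone. It vanishes for $\|x\|\le1/D$, so it has the asserted growth.

If $x_m\to x$, maximality and boundedness give $Hx_m\rightharpoonup Hx$. Moreover,
$$0\le\langle Hx_m-Hx,RHx_m-RHx\rangle\le\langle Hx_m-Hx,x_m-x\rangle\to0.$$
Since $R$ is of class $(S)_+$, it follows that $H$ is continuous.

For (14), write $\xi_m=Hx_m$, $b_m=R\xi_m$, and $y_m=x_m-b_m$. Pass to a subsequence realizing the lower limit, along which $\xi_m\rightharpoonup\xi$, $b_m\rightharpoonup b$, and $\|y_m-(x-b)\|\to\rho$. Then $\rho\ge r-2$. The inequality $\langle\xi_m-\xi,b_m-R\xi\rangle\ge0$ implies that
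$$\liminf\,\langle\xi_m,b_m-b\rangle\ge0.$$
Adding (15) proves (14). □

**Proof of Theorem 1.2(ii).** Proposition 5.1 covers $\alpha=1$. If $\alpha>\alpha(X)$, choose $q>q(X)$ with $\theta=(q-1)/(q+1)<\alpha$. On the corresponding space $Y$, define
$$Ax=\sum_{k\in\mathbb Z}2^{-k\alpha}H(2^kx).$$
On any bounded set, the terms with sufficiently negative $k$ vanish. The remaining series converges uniformly because $\theta<\alpha$. Thus, $A$ is bounded, continuous, and monotone.

Let $x_m\rightharpoonup x$ and $\|x_m-x\|\to r>0$. Choose $k$ with $8\le2^kr<16$. The sum of all the other terms is monotone and contributes a nonnegative lower limit. By (14),
$$\liminf\,\langle Ax_m,x_m-x\rangle\ge2^{-k(1+\alpha)}(2^kr-4)\ge\frac{r^{1+\alpha}}{32}.$$
Hence, $s_\alpha(A)>0$. Remark 2.1 transfers $A$ to $X$ and to the vector problem. □

## 6. Unbounded Sets and Vector Complementarity Problems

For a closed convex cone $K$, the vector complementarity problem $\mathrm{VCP}(T,K,C)$ considered in Ref. 4 asks for $\hat x\in K$ with
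$$\langle T\hat x,\hat x\rangle\notin\operatorname{Int}C,\qquad\langle T\hat x,x\rangle\notin-\operatorname{Int}C\quad\text{for all }x\in K.$$
The operators of Section 4 are coercive enough to dispense with boundedness of the feasible set.

**Theorem 6.1.** Let $1<p<\infty$ and $0<\alpha\le1$. Let $G:\ell_p\to\mathcal L(\ell_p,\mathcal Z)$ satisfy $[G]_\alpha<1$, and put $T=J_\alpha\otimes z_0+G$. Then $\mathrm{VVI}(T,K,C)$ has a solution for every nonempty closed convex $K\subset\ell_p$. If $K$ is a cone, $\mathrm{VCP}(T,K,C)$ also has a solution.

**Proof.** Fix $\lambda\in\Lambda$ and $x_0\in K$. We have $\langle J_\alpha x,x\rangle=\|x\|^{1+\alpha}$, and (6) gives $\|J_\alpha x\|\le c\|x\|^\alpha$. Therefore,
$$\langle T_\lambda x,x-x_0\rangle\ge(1-[G]_\alpha)\|x\|^{1+\alpha}-c'(1+\|x\|).$$
Choose $\rho>\|x_0\|$ so that the right side is positive when $\|x\|=\rho$.

By Theorems 2.1 and 4.1, $\mathrm{VI}(T_\lambda,K\cap\rho B_X)$ has a solution $\hat x$. Testing with $x_0$ shows that $\|\hat x\|<\rho$. Testing along short segments from $\hat x$ then shows that it solves $\mathrm{VI}(T_\lambda,K)$, and hence $\mathrm{VVI}(T,K,C)$. If $K$ is a cone, the test points $0$ and $\hat x+x$ give the two complementarity conditions. □
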